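# Truthfulness under Every I.I.D. Distribution versus Dominant Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of an indivisible good to $I$ risk-neutral bidders whose values are drawn independently from an unknown common distribution on $[0,1]$. We call a mechanism i.i.d.-robust if participating and bidding truthfully is a Bayesian equilibrium under every such distribution. With two bidders, these are exactly the dominant strategy mechanisms. We show that the two classes differ from three bidders onwards, and we quantify the difference. The supremum, over all ambiguity sets of the seller, of the ratio between their optimal worst-case revenues grows exponentially in $I$, with a base between $e$ and $3.6$. Nevertheless, every i.i.d.-robust mechanism is matched in expected revenue, under all distributions simultaneously, by a dominant strategy auction with $O(I^3/\log^2 I)$ bidders. The exponent 3 is optimal: for all large $I$, there is an ambiguity set for which $I^3/\log^{25}I$ bidders do not suffice. Our lower bounds use irregular distributions and mechanisms that may pay a bidder in some scenarios.

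*Key words:* auction, mechanism design, Knightian preferences, dominant strategies, competition complexity

## 1. Introduction

Stamp dealers were running second price auctions by mail in the 1890s (Lucking-Reiley 2000). The format suits collectors who know nothing about their competitors, because truthful bidding is optimal whatever the others do. Bidders in an anonymous market usually know a little more, however. They may be unable to name the distribution of their rivals' values and yet accept that all participants are drawn independently from one population. This paper asks how much that small piece of knowledge can be worth to the seller.

If the values are independent and their distribution is known, then dominant strategies cost the seller nothing (Myerson 1981, Manelli and Vincent 2010, Gershkov et al. 2013). If the bidders may hold arbitrary beliefs, then a truthful mechanism has to be ex-post incentive compatible (see Bergemann and Morris 2005). Lopomo et al. (2014) and Ollár and Penta (2025) study incentive constraints for sets of beliefs between these extremes.

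Our starting point is the model of Koçyiğit et al. (2020), in which the bidders have Knightian preferences and truthful bidding must therefore be optimal under every distribution in an ambiguity set. These authors show that the requirement reduces to ex-post incentive compatibility for support-only and moment ambiguity sets. For independent values they obtain a formally weaker monotonicity condition, but all the mechanisms they recommend are ex-post incentive compatible. Following Bulow and Klemperer (1996), they compare mechanisms by counting additional bidders, and they find that one suffices if the distributions are independent, symmetric and regular.

We consider the i.i.d. counterpart of their support-only ambiguity set, and we call a mechanism *i.i.d.-robust* if it is truthful and individually rational under *every* i.i.d. distribution. Is this merely another description of dominant strategies? If not, how many bidders does a seller who insists on dominant strategies need in order to catch up? Feng and Hartline (2018) observe that the two notions coincide for two bidders. We are not aware of a comparison for three or more.

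Our contributions are the following.

1. For $I\ge3$ bidders and suitable finite ambiguity sets, an i.i.d.-robust mechanism guarantees almost $(I-1)^{I-1}/(I-1)!$ times the worst-case revenue of the best dominant strategy mechanism. Conversely, a dominant strategy mechanism that serves only the highest bidder loses at most a factor $1+3.6^{I-1}$.

2. We convert any i.i.d.-robust mechanism for $I$ bidders into a dominant strategy *bootstrap auction* for $O(I^3/\log^2I)$ bidders that earns at least as much under every i.i.d. distribution. No regularity is needed.

3. For all large $I$, there is a finite ambiguity set on which every dominant strategy mechanism with at most $I^3/\log^{25}I$ bidders guarantees only a vanishing fraction of what an i.i.d.-robust mechanism guarantees with $I$ bidders.

The ambiguity sets in the lower bounds consist of finitely supported distributions whose values span many orders of magnitude. The corresponding i.i.d.-robust mechanisms are ex-post individually rational, but their payments can be negative.

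Revenue comparisons between Bayesian and dominant strategy mechanisms are known in other settings. Fu et al. (2018) obtain an unbounded gap for a known correlated prior. One of their examples uses equal-revenue distributions with interleaved supports, as we do, but their mechanisms need only be truthful under that one prior. Bachrach et al. (2026) show that there is no gap for i.i.d. ambiguity sets specified by the expected highest or second highest value.

Our proofs borrow several ideas. Section 3 combines the lookahead argument of Ronen (2001) with the classical polarization identity and its extremal example (see Janson 2018). Using some bidders only to set prices for others goes back to random sampling auctions (Goldberg et al. 2006). The polynomial dependence on the inverse sample size in Lemma 2, and the cubic scale it leads to, are familiar from query complexity (Zhandry 2012, Chailloux 2018). The lower bound in Section 4 uses the element distinctness algorithm of Ambainis (2007) and the second moment method for spiked tensors (Montanari et al. 2015).

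Section 2 sets up the model. Sections 3 and 4 compare the two classes of mechanisms without and with additional bidders, respectively, and Section 5 concludes. The longer proofs are collected in the appendix.

**Notation.** Random variables carry tilde signs where confusion could arise. We write $\mathcal D$ for the set of all probability distributions on $[0,1]$ and $\Delta(\Omega)$ for the probability simplex over a finite set $\Omega$. The vector $\boldsymbol v_{-i}$ is $\boldsymbol v$ without its $i$th component, $x^+=\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout, $n=I-1$.

## 2. Problem Formulation and Preliminaries

A seller offers one good to $I\ge2$ bidders, whose values are drawn independently from some $F\in\mathcal D$. A mechanism consists of bounded Borel functions $\boldsymbol q:[0,1]^I\to\mathbb R^I_+$ and $\boldsymbol m:[0,1]^I\to\mathbb R^I$ with $\sum_iq_i\le1$, which specify winning probabilities and payments. If bidder $i$ has value $v_i$ and bids $x$, his utility is
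$$u_i(x;v_i,\boldsymbol v_{-i})=q_i(x,\boldsymbol v_{-i})v_i-m_i(x,\boldsymbol v_{-i}).$$
We denote the expected revenue under truthful bidding by $R(\boldsymbol q,\boldsymbol m;F)$.

**DEFINITION 1 (I.I.D.-ROBUST AND EX-POST MECHANISMS).** A mechanism is *i.i.d.-robust* if
$$\mathbb E[u_i(v_i;v_i,\tilde{\boldsymbol v}_{-i})]\ \ge\ \max\big\{0,\ \mathbb E[u_i(x;v_i,\tilde{\boldsymbol v}_{-i})]\big\}$$
for all $i$, all $v_i,x\in[0,1]$ and all $F\in\mathcal D$, where $\tilde{\boldsymbol v}_{-i}\sim F^{n}$. It is an *ex-post* (or dominant strategy) *mechanism* if these inequalities hold for every fixed $\boldsymbol v_{-i}$.

The first condition combines the constraints (IC-D) and (IR-D) of Koçyiğit et al. (2020) for the ambiguity set $\{F^I:F\in\mathcal D\}$. Imposing it for values outside the support of $F$ is harmless, since we may replace $F$ with $(1-\epsilon)F+\epsilon\delta_{v_i}$ and let $\epsilon\downarrow0$.

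The seller knows that $F$ belongs to a nonempty *ambiguity set* $\mathcal F\subseteq\mathcal D$, but she does not rely on the bidders sharing this knowledge. We define
$$z^{\rm iid}_I(\mathcal F)=\sup_{(\boldsymbol q,\boldsymbol m)}\ \inf_{F\in\mathcal F}R(\boldsymbol q,\boldsymbol m;F),$$
where the supremum ranges over the i.i.d.-robust mechanisms for $I$ bidders. We define $z_N^{\rm ep}(\mathcal F)$ in the same way for ex-post mechanisms with $N$ bidders. It is non-decreasing in $N$ because bidders can be ignored.

**DEFINITION 2 (PRICE OF DOMINANT STRATEGIES).** Let $\Gamma(I)$ be the smallest constant such that $z_I^{\rm iid}(\mathcal F)\le\Gamma(I)\,z_I^{\rm ep}(\mathcal F)$ for all $\mathcal F$. Let $N(I)$ be the smallest $N\ge I$ such that $z_I^{\rm iid}(\mathcal F)\le z_N^{\rm ep}(\mathcal F)$ for all $\mathcal F$.

For $I=2$, choosing Dirac distributions in Definition 1 shows that the two classes coincide. Hence $\Gamma(2)=1$ and $N(2)=2$.

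### 2.1. Interim Allocation Rules

The *envelope payments* of an allocation rule $\boldsymbol q$ are
$$m_i^{\boldsymbol q}(\boldsymbol v)=q_i(\boldsymbol v)v_i-\int_0^{v_i}q_i(x,\boldsymbol v_{-i})\,\mathrm dx.$$
They leave every truthful bidder with non-negative utility in every scenario. We use the following standard result (Myerson 1981; Koçyiğit et al. 2020, Proposition 2).

**PROPOSITION 1.** *(i) If $(\boldsymbol q,\boldsymbol m)$ is i.i.d.-robust, then $\mathbb E[q_i(x,\tilde{\boldsymbol v}_{-i})]$ is non-decreasing in $x$ for all $i$ and $F$, and $R(\boldsymbol q,\boldsymbol m;F)\le R(\boldsymbol q,\boldsymbol m^{\boldsymbol q};F)$. Conversely, this monotonicity makes $(\boldsymbol q,\boldsymbol m^{\boldsymbol q})$ i.i.d.-robust.*

*(ii) If $(\boldsymbol q,\boldsymbol m)$ is an ex-post mechanism, then $q_i(x,\boldsymbol v_{-i})$ is non-decreasing in $x$ for all $i$ and $\boldsymbol v_{-i}$, and $\boldsymbol m\le\boldsymbol m^{\boldsymbol q}$. Conversely, this monotonicity makes $(\boldsymbol q,\boldsymbol m^{\boldsymbol q})$ an ex-post mechanism.*

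**EXAMPLE 1.** Let $I=3$. A bidder can win only if both rivals bid less than $\frac14$. If their bids fall into the same one of the intervals $[0,\frac18)$ and $[\frac18,\frac14)$, he wins when he bids at least $\frac12$. If they fall into different intervals, he wins when his bid lies in $[\frac14,\frac12)\cup[\frac34,1]$. Raising a bid can thus turn a win into a loss.

Suppose now that $F$ gives the two intervals probabilities $a$ and $b$. On the four quarters of $[0,1]$, the bidder wins with probability
$$0\ \le\ 2ab\ \le\ a^2+b^2\ \le\ (a+b)^2.$$
With envelope payments, the mechanism is therefore i.i.d.-robust, but it is not an ex-post mechanism.

**LEMMA 1.** *For every i.i.d.-robust mechanism $(\boldsymbol q,\boldsymbol m)$ there is a Borel function $g:[0,1]\times[0,1]^n\to[0,1]$, symmetric in its last $n$ arguments, with $\sum_ig(v_i;\boldsymbol v_{-i})\le1$ for all $\boldsymbol v$ and the following properties. For each $F\in\mathcal D$, the function $Q(x;F)=\int g(x;\boldsymbol w)\,\mathrm dF^n(\boldsymbol w)$ is non-decreasing in $x$, and for $\tilde v\sim F$,*
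$$R(\boldsymbol q,\boldsymbol m;F)\le I\,\mathbb E\Big[\tilde vQ(\tilde v;F)-\int_0^{\tilde v}Q(x;F)\,\mathrm dx\Big]=I\int_0^1\mathbb E\big[(Q(\tilde v;F)-Q(x;F))^+\big]\,\mathrm dx.\tag{1}$$

*Proof.* Let $g(x;\boldsymbol w)$ be the probability that the bid $x$ wins under $\boldsymbol q$ when the bids $x,w_1,\dots,w_n$ are assigned to the bidders in uniformly random order. Then $Q$ is the average of the bidders' interim allocation rules, and Proposition 1(i) applies. □

### 2.2. Decoding Problems

The increments of $Q$ in $x$ are non-negative polynomials of degree at most $n$ in $F$. In an ex-post mechanism, they are moreover probabilities of events determined by $n$ draws from $F$ and independent randomization. The following notion isolates this distinction.

**DEFINITION 3 (DECODING PROBLEM).** A *decoding problem of degree $n$* consists of a finite set $\Omega$, polynomials $p_1,\dots,p_K$ of degree at most $n$ that are non-negative and sum to one on $\Delta(\Omega)$, and a finitely supported random pair $(\tilde\ell,\tilde G)\in\{1,\dots,K\}\times\Delta(\Omega)$. Its *accuracy* $\alpha$ is the minimum of $p_\ell(G)$ over the support of $(\tilde\ell,\tilde G)$. We write $\beta(s)$ for the highest probability with which the *label* $\tilde\ell$ can be guessed from $s$ independent draws from $\tilde G$.

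**PROPOSITION 2.** *Consider a decoding problem of degree $I-1$, and let $N\ge2$ and*
$$0<\lambda<\frac{I\,\alpha}{N\,\beta(N-1)}.$$
*Then there is a finite set $\mathcal F$ of finitely supported distributions with $z_I^{\rm iid}(\mathcal F)>\lambda\,z_N^{\rm ep}(\mathcal F)$.*

In the proof, low bids serve as draws from $\tilde G$, and the label determines which high prices are profitable. An ex-post mechanism has to guess the label. An i.i.d.-robust mechanism can instead raise the winning probability at a price with label $\ell$ in proportion to an unbiased estimate of $p_\ell(\tilde G)$, even if that estimate is negative. Cycling through the labels many times keeps all winning probabilities in $[0,1]$.

## 3. Mechanism Design without Additional Bidders

We first bound the price of dominant strategies from below.

**THEOREM 1.** *For every $I\ge2$ we have $\Gamma(I)\ge n^n/n!$.*

*Proof.* Let $\Omega=\{1,\dots,n\}\times\{1,\dots,L\}$. Draw the label $\boldsymbol a$ uniformly from $\{1,\dots,L\}^n$, and let $\tilde G$ be uniform on the $n$ points $(j,a_j)$. Set
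$$p_{\boldsymbol a}(G)=n^n\prod_{j=1}^nG(j,a_j).$$
By the inequality of arithmetic and geometric means,
$$\sum_{\boldsymbol a}p_{\boldsymbol a}(G)=n^n\prod_{j=1}^n\sum_{l=1}^LG(j,l)\le1.$$
We assign the remainder to an extra label that never occurs. The resulting decoding problem has accuracy $\alpha=1$.

On the other hand, $n$ draws reveal all components of $\boldsymbol a$ only with probability $n!/n^n$, and an unseen component is guessed with probability $1/L$. Thus $\beta(n)\le n!/n^n+1/L$. The claim follows from Proposition 2 with $N=I$ and $L\to\infty$. □

An exponential upper bound is achieved by the *highest-bidder-lotteries* of Koçyiğit et al. (2020), that is, by ex-post mechanisms in which only the highest bidder can win. Define
$$\gamma_n=\sum_{1\le j\le n,\ n-j\text{ even}}\binom nj\frac{j^n}{n!}.$$

**THEOREM 2.** *For every i.i.d.-robust mechanism with $I$ bidders, there is a highest-bidder-lottery with $I$ bidders that earns at least the fraction $1/(1+\gamma_n)$ of its expected revenue under every $F\in\mathcal D$.*

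*Proof.* Take $g$ and $Q$ from Lemma 1. For $\boldsymbol w\in[0,1]^n$ and nonempty $S\subseteq\{1,\dots,n\}$, let $\hat F_S$ be the empirical distribution of $(w_j)_{j\in S}$. Then $|S|^nQ(x;\hat F_S)$ is the sum of $g(x;w_{\phi(1)},\dots,w_{\phi(n)})$ over all maps $\phi:\{1,\dots,n\}\to S$. Inclusion–exclusion leaves only the $n!$ permutations, and so
$$g(x;\boldsymbol w)=\sum_{S\neq\emptyset}(-1)^{n-|S|}\frac{|S|^n}{n!}\,Q(x;\hat F_S).$$
Let $\bar g(x;\boldsymbol w)\in[0,\gamma_n]$ be the sum of the terms with $n-|S|$ even. By Lemma 1, both $\bar g$ and $\bar g-g$ are non-decreasing in $x$.

Allocate the good to the highest bidder $i$, with ties broken lexicographically, with probability $(1+\bar g(v_i;\boldsymbol v_{-i}))/(1+\gamma_n)$, and charge envelope payments. By Proposition 1(ii), this is a highest-bidder-lottery. If $y$ is the second highest value, its revenue is at least
$$\frac1{1+\gamma_n}\Big(y+\int_y^{v_i}\big[\bar g(v_i;\boldsymbol v_{-i})-\bar g(x;\boldsymbol v_{-i})\big]\,\mathrm dx\Big).\tag{2}$$

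Now consider the envelope payments of the allocation rule $g$. Each bidder $j\ne i$ pays at most $g(v_j;\boldsymbol v_{-j})y$, and bidder $i$ pays at most
$$g(v_i;\boldsymbol v_{-i})\,y+\int_y^{v_i}\big[g(v_i;\boldsymbol v_{-i})-g(x;\boldsymbol v_{-i})\big]\,\mathrm dx.$$
The winning probabilities sum to at most one, and $\bar g-g$ is non-decreasing. These payments therefore total at most $1+\gamma_n$ times (2). Taking expectations and using (1) completes the proof. □

**COROLLARY 1.** *For every $I\ge2$ we have $n^n/n!\le\Gamma(I)\le1+\gamma_n\le1+3.6^{\,n}$. In particular, $2\le\Gamma(3)\le3$.*

*Proof.* Since $(tj)^n/n!\le e^{tj}$ for $t>0$, we have $\gamma_n\le((1+e^t)/t)^n$. Take $t=1.28$, and note that $\gamma_2=2$. □

By Stirling's formula, the lower bound is asymptotic to $e^n/\sqrt{2\pi n}$.

## 4. Mechanism Design with Additional Bidders

If all distributions in $\mathcal F$ are regular, then the second price auction with $I+1$ bidders already guarantees $z_I^{\rm iid}(\mathcal F)$ (Bulow and Klemperer 1996; Koçyiğit et al. 2020, Theorem 6). Without regularity, Theorem 1 might suggest that exponentially many bidders are needed. We show that the true order is cubic, up to logarithmic factors.

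### 4.1. The Bootstrap Auction

An i.i.d.-robust mechanism is truthful under every empirical distribution $\hat F$. Thus $Q(\cdot\,;\hat F)$ is monotone and can serve as the distribution function of a posted price. The next lemma controls the error of replacing $F$ with $\hat F$. We write $\hat F_M$ for the empirical distribution of $M$ independent draws from $F$.

**LEMMA 2.** *Let $\tau=(\log n)/(4\pi)$ and $M_j=\lceil4n^3/(j^2+\tau^2)\rceil$ for $j=1,\dots,n$. There are $c_1,\dots,c_n\in\mathbb R$ with $\sum_jc_j=1$ and $\sum_j|c_j|\le22n^{7/4}$ such that*
$$\varphi(F)=\sum_{j=1}^nc_j\,\mathbb E[\varphi(\hat F_{M_j})]\qquad\forall F\in\mathcal D$$
*for every functional of the form $\varphi(F)=\int h\,\mathrm dF^n$ with $h$ bounded and Borel.*

Set $\gamma=\sum_jc_j^+\ge1$ and $a=\lceil2\gamma I\rceil$.

**DEFINITION 4 (BOOTSTRAP AUCTION).** Let $Q$ be obtained from an i.i.d.-robust mechanism through Lemma 1. Divide $M_1+7a+1$ bidders into a *sample group* of size $M_1$, a *price group* of size $a$ and a *Vickrey group* of size $6a+1$.

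1. Draw $j$ with probability $c_j^+/\gamma$, and let $\hat F$ be the empirical distribution of the first $M_j$ bids in the sample group.
2. Draw $u$ uniformly from $(0,1)$, and let $\rho$ be the length of the interval $\{x\in[0,1]:Q(x;\hat F)<u\}$.
3. Let $Y$ be the second highest bid in the Vickrey group. Sell the good at the price $\max\{\rho,Y\}$ to the first member of the price group who bids at least this amount.
4. If there is no such member, sell the good at the price $Y$ to the highest bidder in the Vickrey group.

**THEOREM 3.** *The bootstrap auction is an ex-post mechanism, and under every $F\in\mathcal D$ its expected revenue is at least that of the underlying i.i.d.-robust mechanism. Consequently, $N(I)=O(I^3/\log^2I)$.*

*Proof.* Fix $j$ and $u$. Members of the sample group neither win nor pay. Members of the price group face a price that they cannot influence. A member of the Vickrey group can win only if he is the highest bidder of his group. In that case $Y$ is the highest competing bid in the group, so neither his price nor the outcome of Step 3 depends on his own bid. Truthful bidding is therefore dominant and yields non-negative utility.

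Fix $F$, and denote the random revenue by $\tilde r$. In view of (1), it suffices to show for every $x\in[0,1]$ that
$$\mathbb P(\tilde r\ge x)\ \ge\ I\,\mathbb E[\xi(\tilde v)],\qquad\text{where }\ \xi(v)=(Q(v;F)-Q(x;F))^+.\tag{3}$$
Note that $\xi$ vanishes on $[0,x]$, and set $p=F((x,1])$.

*Case 1 ($p>1/(2a)$).* Since the winning probabilities sum to at most one,
$$I\,\mathbb E[\xi(\tilde v)]\le\mathbb E\Big[\sum_{i=1}^Ig(\tilde v_i;\tilde{\boldsymbol v}_{-i})\mathbb 1_{\tilde v_i>x}\Big]\le1-(1-p)^I.$$
As $a\ge I$, and as $e^{-y/2}(1+y)\le1$ for $y\ge3$, we also have
$$\mathbb P(Y\le x)=(1-p)^{6a}(1+6ap)\le(1-p)^Ie^{-3ap}(1+6ap)\le(1-p)^I.$$
This proves (3) because $\tilde r\ge Y$ in every scenario.

*Case 2 ($p\le1/(2a)$).* Let $W$ be the highest value in the price group. If $Q(x;\hat F)<u\le Q(W;\hat F)$, then $x\le\rho\le W$, and hence $\tilde r=\max\{\rho,Y\}\ge x$. It follows that
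$$\mathbb P(\tilde r\ge x)\ge\mathbb E\big[(Q(W;\hat F)-Q(x;\hat F))^+\big].$$
For fixed $w>x$, the functional $\varphi=Q(w;\cdot)-Q(x;\cdot)$ is non-negative on all of $\mathcal D$. Dropping the terms with $c_j<0$ in Lemma 2 thus gives $\mathbb E[\varphi(\hat F)]\ge\varphi(F)/\gamma$. As $W$ is independent of $\hat F$, we obtain
$$\mathbb P(\tilde r\ge x)\ge\frac{\mathbb E[\xi(W)]}\gamma\ge\frac{a(1-p)^{a-1}}\gamma\,\mathbb E[\xi(\tilde v)]\ge\frac a{2\gamma}\,\mathbb E[\xi(\tilde v)].$$
The second inequality retains only the event that exactly one value in the price group exceeds $x$. This proves (3) because $a\ge2\gamma I$.

Finally, $M_1=O(I^3/\log^2I)$ and $a=O(I^{11/4})$. □

### 4.2. A Nearly Matching Lower Bound

For large $I$, almost all participants in the bootstrap auction serve only as data. The following proposition shows that this much data can be necessary.

**PROPOSITION 3.** *For every sufficiently large integer $d$ and $k=\lceil2\log_2d\rceil$, there is a decoding problem of degree $O(d^{1/3}k^6)$ with $\alpha/\beta(s)\ge1+1/(300k)$ for all $s\le d/4$.*

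The label is hidden in the sign of a form of degree $k$ in the distribution, and $d/4$ draws reveal almost nothing about it. The form is much too large at concentrated distributions to be used directly. We suppress it there by a second polynomial that detects collisions, whose degree is only about $d^{1/3}$.

**THEOREM 4.** *There is a constant $c>0$ with the following property. For every sufficiently large $I$ and every $N$ with $I\le N\le I^3/\log^{25}I$, there is a finite ambiguity set $\mathcal F$ with*
$$z_N^{\rm ep}(\mathcal F)\ <\ \exp\Big(-\frac{c\,I}{N^{1/3}\log^7I}\Big)\,z_I^{\rm iid}(\mathcal F).$$

*Proof.* Apply Proposition 3 with $d=4N$, so that $k=\Theta(\log I)$ and the degree is $m=O(N^{1/3}\log^6I)$. Take $r=\lfloor n/m\rfloor$ independent copies $(\tilde\ell_t,\tilde G_t)$ of the random pair. Form a decoding problem on $\Omega^r$ with label $(\tilde\ell_1,\dots,\tilde\ell_r)$, distribution $\tilde G_1\otimes\dots\otimes\tilde G_r$ and polynomials $\prod_tp_{\ell_t}(G^{(t)})$, where $G^{(t)}$ is the $t$th marginal of $G$.

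This problem has degree at most $n$ and accuracy $\alpha^r$. The optimal guessing probability is the sum, over all sequences of draws, of the largest joint probability of a label and that sequence. These joint probabilities factorize over the copies, so the guessing probability for $N-1$ draws is $\beta(N-1)^r$.

Proposition 2 therefore applies to every positive $\lambda$ below
$$\frac IN\Big(1+\frac1{300k}\Big)^r\ \ge\ \frac1{I^2}\exp\Big(\frac{c'I}{N^{1/3}\log^7I}\Big),$$
where $c'>0$ is absolute and we have used that $n/m\to\infty$. The exponent is at least $c'\log^{4/3}I$, which outgrows $2\log I$. The claim follows with $c=c'/2$. □

Theorems 3 and 4 imply the following corollary.

**COROLLARY 2.** *There is a constant $C$ such that, for all sufficiently large $I$,*
$$\frac{I^3}{\log^{25}I}\ \le\ N(I)\ \le\ \frac{C\,I^3}{\log^2I}.$$

## 5. Conclusion

Truthfulness under every i.i.d. distribution coincides with dominant strategy truthfulness only for two bidders. In larger markets, and in the worst case over the seller's ambiguity set, the difference is worth an exponential factor in revenue, and closing it takes $I^{3-o(1)}$ bidders. Both upper bounds hold distribution by distribution, so they do not depend on the seller's maxmin objective.

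We have not determined the base of the exponential, which lies between $e$ and $3.6$, or the power of the logarithm in Corollary 2. We also do not know whether i.i.d.-robust mechanisms can strictly improve on dominant strategy mechanisms with the same number of bidders when all distributions in $\mathcal F$ are regular.

## Appendix. Proofs

***Proof of Proposition 2.*** Every monomial of degree at most $n$ in $G$ is the probability of an event concerning $n$ draws from $G$. Hence $p_\ell(G)=\int h_\ell\,\mathrm dG^n$ for some $h_\ell:\Omega^n\to\mathbb R$. Replacing $h_K$ with $1-\sum_{\ell<K}h_\ell$, we may assume that $\sum_\ell h_\ell\equiv1$. Set $H=\max_{\boldsymbol w}\sum_\ell|h_\ell(\boldsymbol w)|$.

*Step 1 (the ambiguity set).* Fix $J\in\mathbb N$ and $\epsilon\in(0,1)$, and let $T=JK$ and $x_t=\epsilon^{T-t}$ for $t=0,\dots,T$. For $t\ge1$, give $x_t$ the label $\ell_t\in\{1,\dots,K\}$ with $\ell_t\equiv t\pmod K$. For $x\in[0,1]$, let $\ell(x)$ be the label of the smallest $x_t\ge x$ with $t\ge1$. Identify $\Omega$ with a subset of $(0,\epsilon x_0]$.

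For each $(\ell,G)$ in the support of $(\tilde\ell,\tilde G)$, define $F_{\ell,G}$ as follows. It has atoms at the points $x_t$ with label $\ell$, chosen so that $F_{\ell,G}([x_t,1])=x_0/x_t$ at each of them. These atoms have total mass at most $\epsilon$. The remaining mass is spread over $\Omega$ in proportion to $G$. Let $\mathcal F$ consist of these distributions. We have
$$x\,F_{\ell,G}([x,1])\le x_0\big(\mathbb 1_{\ell(x)=\ell}+\epsilon\big)\qquad\forall x\in[0,1].\tag{4}$$
This is clear for $x\le\epsilon x_0$. Otherwise, let $t\ge1$ be minimal with $x_t\ge x$. Then $F_{\ell,G}([x,1])$ equals $x_0/x_t$ if $\ell_t=\ell$, and it is at most $\epsilon x_0/x_t$ if not.

*Step 2 (an i.i.d.-robust mechanism).* If $v_i\ge x_1$ and $\boldsymbol v_{-i}\in\Omega^n$, set
$$q_i(\boldsymbol v)=\frac1{J+2H}\Big(H+\sum_{t\ge1:\ x_t\le v_i}h_{\ell_t}(\boldsymbol v_{-i})\Big),$$
and set $q_i(\boldsymbol v)=0$ otherwise. The sum consists of at most $J$ complete cycles of labels, each contributing one, and a remainder in $[-H,H]$. Thus $q_i\in[0,1]$. At most one bidder has $q_i(\boldsymbol v)\neq0$, so $\boldsymbol q$ is an allocation rule.

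Let $F\in\mathcal D$ be arbitrary. If $F(\Omega)=0$, the interim allocation vanishes. Otherwise, let $G$ be $F$ conditioned on $\Omega$. The interim allocation then vanishes for $x<x_1$, and for $x\ge x_1$ it equals
$$\frac{F(\Omega)^n}{J+2H}\Big(H+\sum_{t\ge1:\ x_t\le x}p_{\ell_t}(G)\Big).$$
This is non-decreasing in $x$, so $(\boldsymbol q,\boldsymbol m^{\boldsymbol q})$ is i.i.d.-robust by Proposition 1(i).

A bidder's expected payment is the sum over $t$ of $x_tF([x_t,1])$ times the jump of the interim allocation at $x_t$. Under $F_{\ell,G}$ we keep only the $J$ terms with label $\ell$ and obtain
$$z_I^{\rm iid}(\mathcal F)\ge I\,x_0\,\alpha\,(1-\epsilon)^n\frac J{J+2H}.\tag{5}$$

*Step 3 (ex-post mechanisms).* Consider any ex-post mechanism $(\boldsymbol q',\boldsymbol m')$ for $N$ bidders, and fix a bidder $i$. Draw $u$ uniformly from $(0,1)$, and let $\rho$ be the length of $\{x\in[0,1]:q'_i(x,\boldsymbol v_{-i})<u\}$. By Proposition 1(ii),
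$$m'_i(\boldsymbol v)\le\int_0^1\big(q'_i(\boldsymbol v)-q'_i(x,\boldsymbol v_{-i})\big)^+\mathrm dx=\mathbb E_u[\rho\,\mathbb 1_{u\le q'_i(\boldsymbol v)}]\le\mathbb E_u[\rho\,\mathbb 1_{v_i\ge\rho}].$$

Now draw the values from $F_{\tilde\ell,\tilde G}$. Since $\rho$ does not depend on $v_i$, inequality (4) bounds the expected payment of bidder $i$ by $x_0(\mathbb P(\ell(\rho)=\tilde\ell)+\epsilon)$. Here $\ell(\rho)$ is a randomized guess of $\tilde\ell$ based on $N-1$ values. These values can be coupled with $N-1$ draws from $\tilde G$ so that they agree with probability at least $1-(N-1)\epsilon$. The worst-case revenue is at most the average revenue, and so
$$z_N^{\rm ep}(\mathcal F)\le N\,x_0\,\big(\beta(N-1)+N\epsilon\big).\tag{6}$$
The claim follows from (5) and (6) by taking $J$ large and $\epsilon$ small. □

***Proof of Lemma 2.*** The quantity $\varphi(\hat F_M)$ is the average of $h$ over all $M^n$ tuples of sample indices. Group these tuples by the partition $P$ of $\{1,\dots,n\}$ that records which indices coincide. Let $h_P$ be the expectation of $h$ when the arguments in each block of $P$ share one draw from $F$, independently across blocks. Then
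$$\mathbb E[\varphi(\hat F_M)]=\sum_Ph_P\,M^{|P|-n}\prod_{i=1}^{|P|-1}\Big(1-\frac iM\Big).$$
This is a polynomial of degree at most $n-1$ in $1/M$. At $1/M=0$ only the partition into singletons contributes, and the value is $\varphi(F)$. Provided that the $M_j$ are distinct, Lagrange interpolation gives the asserted identity with
$$c_j=\prod_{i\ne j}\frac{M_j}{M_j-M_i}.$$
Taking $h\equiv1$ shows that $\sum_jc_j=1$.

To bound the weights, let $\mu_j=4n^3/(j^2+\tau^2)$. Since $\tau^2\le n$, we have $j^2+\tau^2\le2nj$. Hence $\mu_j\ge2n$, and $2ij\le n(i+j)$ implies
$$|\mu_j-\mu_i|=\frac{4n^3|i-j|(i+j)}{(i^2+\tau^2)(j^2+\tau^2)}\ge2|i-j|.$$
For $i\ne j$ it follows that $|M_j-M_i|\ge|\mu_j-\mu_i|\big(1-\frac1{2|i-j|}\big)>0$. Moreover, $(M_j/\mu_j)^{n-1}\le e$ and
$$\prod_{l=1}^n\Big(1-\frac1{2l}\Big)^{-1}=4^n\Big/\binom{2n}n\le2\sqrt n.$$
Each value of $|i-j|$ occurs at most twice, and so
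$$|c_j|\le4en\prod_{i\ne j}\frac{\mu_j}{|\mu_j-\mu_i|}=4en\prod_{i\ne j}\Big(1+\frac{\tau^2}{i^2}\Big)\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}.$$

By Euler's product for the hyperbolic sine, the first product on the right is at most $e^{\pi\tau}=n^{1/4}$. The second equals $2\binom{2n}{n+j}/\binom{2n}n$, and its sum over $j=1,\dots,n$ is at most $4^n/\binom{2n}n\le2\sqrt n$. Thus $\sum_j|c_j|\le8e\,n^{7/4}\le22n^{7/4}$. □

We need two auxiliary results to prove Proposition 3. In both, $d$ is sufficiently large, $k=\lceil2\log_2d\rceil$ and $\Omega=\{1,\dots,d\}\times\{\pm1\}$. For $G\in\Delta(\Omega)$ we write $\kappa(G)=\sum_\omega G(\omega)^2$.

The first result relies on the following fact. Ambainis (2007) gives a bounded-error quantum algorithm that decides with $O(M^{2/3})$ queries whether a list of $M$ elements of an arbitrary finite set contains a repetition. The acceptance probability of a quantum algorithm with $t$ queries is a linear combination of functions that each depend on at most $2t$ entries of the list (Beals et al. 2001; see Aaronson and Shi 2004 for general alphabets). After error reduction by majority vote, we obtain for each $\eta\in(0,\frac13]$ a function $\Omega^M\to[0,1]$ that is within $\eta$ of the indicator of a repetition and is a linear combination of functions of $O(M^{2/3}\log(1/\eta))$ entries.

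**LEMMA 3.** *There is a polynomial $D:\Delta(\Omega)\to[0,1]$ of degree $O(d^{1/3}k^6)$ such that $D(G)\ge\frac12$ if $\kappa(G)=1/d$, and $D(G)\le d^{-k}$ if $\kappa(G)\ge(1+1/k)/d$.*

*Proof.* Let $M$ be the largest integer with $\mu:=\binom M2/d\le(40k)^{-2}$. Then $M=\Theta(\sqrt d/k)$ and $\mu=\Theta(k^{-2})$. Let $Z$ count the equal pairs among $M$ draws from $G$, and set $x=(\mathbb E[Z])^{1/2}$, so that $x^2=\binom M2\kappa(G)$. If $\kappa(G)=1/d$, then $\mathbb P(Z>0)\le\mu$.

In general, $\sum_\omega G(\omega)^3\le\kappa(G)^{3/2}$. Separating identical, overlapping and disjoint pairs thus gives
$$\mathbb E[Z^2]\le x^2+M(M-1)(M-2)\,\kappa(G)^{3/2}+x^4\le x^2(1+3x+x^2).$$
Hence $\mathbb P(Z>0)\ge x^2/(1+3x+x^2)$, and this bound increases with $x$. If $\kappa(G)\ge(1+1/k)/d$, we may evaluate it at $x^2=(1+1/k)\mu$, where $x\le1/(28k)$. This yields
$$\mathbb P(Z>0)\ge\mu\,\frac{1+1/k}{1+1/(7k)}\ge\mu\Big(1+\frac1{2k}\Big).$$

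Apply the fact above with $\eta=\mu/(8k)$, and take expectations over the $M$ draws. We obtain a polynomial $f:\Delta(\Omega)\to[0,1]$ of degree $O(M^{2/3}\log k)=O(d^{1/3})$. It satisfies $f(G)\le\mu(1+\frac1{8k})$ in the first case of the lemma and $f(G)\ge\mu(1+\frac3{8k})$ in the second.

Let $D(G)$ be the probability that a binomial variable with parameters $B$ and $f(G)$ is at most $B\mu(1+\frac1{4k})$. This is a polynomial of degree at most $B$ in $f(G)$. By the multiplicative Chernoff bounds, $1-D(G)$ in the first case and $D(G)$ in the second case are at most $\exp(-c''B\mu/k^2)$ for an absolute constant $c''>0$. This is at most $d^{-k}$ for some $B=O(k^6)$. □

For $\boldsymbol z\in\{\pm1\}^d$, let $G_{\boldsymbol z}$ be the uniform distribution on the $d$ points $(i,z_i)$. Set $\theta=d^{(1-k)/2}/8$.

**LEMMA 4.** *There are a homogeneous polynomial $\Phi$ of degree $k$ on $\mathbb R^d$ and a random pair $(b,\boldsymbol z)\in\{\pm1\}\times\{\pm1\}^d$ such that*

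*(i) $|\Phi(\boldsymbol y)|\le40k\theta\,(d\|\boldsymbol y\|^2)^{k/2}$ for all $\boldsymbol y\in\mathbb R^d$;*

*(ii) $b\,\Phi(\boldsymbol z/d)\ge\theta/2$ with probability one;*

*(iii) no rule guesses $b$ from $\lfloor d/4\rfloor$ draws from $G_{\boldsymbol z}$ with probability above $\frac12+O(d^{-1/3})$.*

*Proof.* To begin with, let $b$ and $\boldsymbol z$ be independent and uniform. Let $\mathbf W\in(\mathbb R^d)^{\otimes k}$ be an independent tensor with i.i.d. standard normal entries, and set
$$\mathbf A=\mathbf W+b\,\theta\,\boldsymbol z^{\otimes k},\qquad\Phi_{\mathbf A}(\boldsymbol y)=\langle\mathbf A,\boldsymbol y^{\otimes k}\rangle.$$
We verify the three properties approximately for random $\mathbf A$ and then fix $\mathbf A$.

*Step 1.* The unit sphere has a $\frac1{2k}$-net with at most $(1+4k)^d\le e^{kd}$ points. Replacing one factor at a time shows that the maximum of $\langle\mathbf W,\boldsymbol y^1\otimes\dots\otimes\boldsymbol y^k\rangle$ over unit vectors is at most twice its maximum over the net. Each value on the net is standard normal, so the latter maximum exceeds $2k\sqrt d$ with probability at most $e^{k^2d}e^{-2k^2d}$.

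Since $\theta d^{k/2}=\sqrt d/8$, we have $|\Phi_{\mathbf A}(\boldsymbol y)|\le5k\sqrt d\,\|\boldsymbol y\|^k$ for all $\boldsymbol y$ with probability $1-o(1)$. This is the bound in (i).

*Step 2.* The variable $b\,\Phi_{\mathbf A}(\boldsymbol z/d)$ is normal with mean $\theta$ and variance $d^{-k}=64\theta^2/d$. By Chebyshev's inequality, the inequality in (ii) fails with probability at most $256/d$.

*Step 3.* Consider a guesser who sees $\mathbf A$ as well as the draws. The draws reveal $\boldsymbol z$ on a set $S$ of at most $d/4$ coordinates. Conditionally on the draws, $b$ and the other coordinates of $\boldsymbol z$ are still independent and uniform.

Let $\mathbb P_b$ be the law of $\mathbf A$ given the draws and $b$, and let $\mathbb P_0$ be the law of $\mathbf W$. Let $\boldsymbol z'$ be a conditionally independent copy of $\boldsymbol z$. Gaussian integration gives
$$1+\chi^2(\mathbb P_b\,\|\,\mathbb P_0)=\mathbb E\exp\big(\theta^2\langle\boldsymbol z,\boldsymbol z'\rangle^k\big)=\mathbb E\exp\Big(\frac d{64}\Big(\frac{|S|+X}d\Big)^k\Big),$$
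where $X$ is a sum of $d-|S|$ independent uniform signs.

If $|X|\le d/4$, the exponent is at most $2^{-k}d/64\le1/(64d)$. The opposite event has probability at most $2e^{-d/32}$ by Hoeffding's inequality, and the exponent never exceeds $d/64$. Thus $\chi^2(\mathbb P_b\|\mathbb P_0)=O(1/d)$, and $\mathbb P_{+1}$ and $\mathbb P_{-1}$ are within $O(d^{-1/2})$ in total variation. The guesser therefore succeeds with probability at most $\frac12+O(d^{-1/2})$.

*Step 4.* Given $\mathbf A$, let $\delta_1(\mathbf A)$ be the probability that the inequality in (ii) fails, and let $\frac12+\delta_2(\mathbf A)$ be the optimal guessing probability. Both $\delta_1$ and $\delta_2$ are non-negative, and their expectations are $O(d^{-1/2})$. By Markov's inequality and Step 1, some $\mathbf A$ satisfies (i) and $\delta_1(\mathbf A)+\delta_2(\mathbf A)\le d^{-1/3}$.

Set $\Phi=\Phi_{\mathbf A}$, and condition $(b,\boldsymbol z)$ on this $\mathbf A$ and on the inequality in (ii). The guessing probability is then at most $(\frac12+\delta_2(\mathbf A))/(1-\delta_1(\mathbf A))$, which proves (iii). □

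***Proof of Proposition 3.*** For $G\in\Delta(\Omega)$, define $y_i(G)=G(i,+1)-G(i,-1)$. Then $\|\boldsymbol y(G)\|^2\le\kappa(G)\le1$. Take $D$ from Lemma 3, and take $\Phi$ and $(b,\boldsymbol z)$ from Lemma 4.

If $\kappa(G)<(1+1/k)/d$, then $(d\|\boldsymbol y(G)\|^2)^{k/2}\le\sqrt e$. Otherwise, $D(G)\,(d\|\boldsymbol y(G)\|^2)^{k/2}\le d^{-k}d^{k/2}\le1$. In both cases, Lemma 4(i) gives $|D(G)\Phi(\boldsymbol y(G))|\le70k\theta$. The two polynomials
$$p_{\pm1}(G)=\frac12\pm\frac{D(G)\,\Phi(\boldsymbol y(G))}{140k\theta}$$
are therefore non-negative on $\Delta(\Omega)$. They sum to one and have degree $O(d^{1/3}k^6)$.

Let the random pair of the decoding problem be $(b,G_{\boldsymbol z})$. Since $\kappa(G_{\boldsymbol z})=1/d$ and $\boldsymbol y(G_{\boldsymbol z})=\boldsymbol z/d$, Lemmas 3 and 4(ii) give $\alpha\ge\frac12+\frac1{560k}$. Lemma 4(iii) gives $\beta(s)\le\frac12+O(d^{-1/3})$ for all $s\le d/4$. Hence $\alpha/\beta(s)\ge1+1/(300k)$ for all sufficiently large $d$. □
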